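# A Short Proof of Posterior Convergence for Tensor State Space Models of Dynamic Multilayer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lan, Guo and Zhang derived a posterior convergence rate for a tensor state space network model from fractional posterior theory and Gaussian small-ball estimates. This paper gives a self-contained proof consisting of two Gaussian integrals and the determinant of a triangular matrix. It treats the ordinary posterior, and it bounds an exponential moment of the Rényi divergence at every sample size. For bounded latent dimension it gives their rate. For growing dimension their printed Hellinger bound still holds, but the Rényi bound needs a larger power of the dimension, which we determine. We also give short proofs of their minimax lower bound and of a corrected form of their identifiability theorem, which is false as printed.

**Index Terms:** Dynamic multilayer network, state space model, posterior contraction, Gaussian prior, identifiability.

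## 1 Introduction

Relational data often record several kinds of ties among the same nodes over time. The tensor state space model for dynamic multilayer networks (TSSDMN) of [1] describes such data through fixed node factors and a small autoregressive core tensor. The central theoretical question is how fast the posterior learns the trajectory of this core.

The main result of [1], its Theorem 3, gives a rate. The proof combines four outside tools: a contraction theorem for fractional posteriors, moment bounds for likelihood ratios, a shifted-ball inequality, and a small-ball estimate for an interpolated Gaussian process. That route controls the posterior with the likelihood raised to the power $1/2$, although the theorem refers to the posterior itself.

This paper uses none of these tools. In a logistic model, the product of two likelihoods is proportional to the squared likelihood at the midpoint of the parameters. The exponential moment of the posterior error therefore becomes a sum of ratios of integrals. A Taylor expansion at the posterior mode bounds each numerator and denominator, and the value at the mode cancels. What remains is a determinant, which is bounded by completing a square.

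The statement needs some care. As printed, it divides the Hellinger distance between the joint laws, which is at most $\sqrt2$, by the sample size, and so it holds for every estimator. The substantive assertion, which the proof in [1] aims at, bounds the Rényi divergence per edge. We prove the printed statement, and we prove the substantive one at the rate of [1] when the latent dimension $m$ is bounded. When $m$ grows, the factor $m^{2/3}$ in the squared rate of the substantive statement must be replaced by $m^{4/3}$. We prove that version too, and show that no smaller power works.

Section 2 reviews earlier work and credits the ideas used. Section 3 defines the model and states three theorems, numbered as in [1]. Section 4 concludes. Appendix A contains the proofs, and the main one, in Appendix A.3, does not depend on the others. Appendix B contains the counterexamples.

## 2 Related Work

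### 2.1 Dynamic Network Models

For latent positions with Gaussian random walk priors, [2] obtains nearly minimax rates by combining small-ball estimates with the fractional posterior theorem of [3]. The proof in [1] adapts this argument to an autoregressive core, and [4] uses a similar small-ball estimate for spline priors. These arguments need a lower bound on the prior mass near the true trajectory. Our proof does not estimate this mass.

### 2.2 Posteriors under Gaussian Priors

The general theory of [5] treats ordinary posteriors through small-ball probabilities, entropy bounds and tests. PAC-Bayesian arguments are shorter, but the bounds in [6] temper the likelihood, as do the log-determinant bounds for regression in [7]. Concavity has also been used in place of tests, through a diffusion in [8] and for a log-concave surrogate posterior in [9].

Several of our ingredients are known. The closest is the regret bound of Kakade, Seeger and Foster [10], [11], of which our inequality (9) is a special case. The midpoint formula for the Bhattacharyya coefficient of an exponential family is classical; see [12]. Bounding Hellinger and Rényi risks through exponential moments is an idea found in [13], [14]. Our contribution is to combine these with a matching upper bound for the numerator, which gives Lemma 1 for the untempered posterior. We do not know an earlier source for that lemma.

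The proof of Theorem 2 is Assouad's method [15]. The last step for Theorem 1 is a standard uniqueness argument for symmetric nonnegative factorization; see [16]. All these steps are proved below.

## 3 Methodology

### 3.1 Model Definition

There are $n$ nodes, $K$ layers, $T\ge2$ time points and $m\le n$ latent factors. Put
$$d=m^2K,\qquad N=n^2KT,\qquad \nu=N/d=n^2T/m^2\ge2 .$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. In vectorized form, the log-odds $\gamma_t\in\mathbb R^{n^2K}$ and the core $z_t\in\mathbb R^d$ satisfy
$$\gamma_t=b+Cz_t,\qquad z_t=Az_{t-1}+\varepsilon_t, \tag{1}$$
where $C=C_2\otimes C_1\otimes C_1$ and $A=A_3\otimes A_2\otimes A_1$. The matrix $C_1$ is $n\times m$ and nonnegative. The matrices $A_1,A_2$ are $m\times m$, and $C_2,A_3$ are $K\times K$. The vectors $z_0\sim\mathcal N(u_0,\omega^2I)$ and $\varepsilon_t\sim\mathcal N(0,\sigma^2I)$ are independent. We write $\Theta$ for the collection of parameters.

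Given $z=(z_1,\dots,z_T)$, the edges $x\in\{0,1\}^N$ have law
$$P_z(x)=\exp\Big(x^\top\gamma-\sum_{j=1}^N\psi(\gamma^{(j)})\Big),\qquad \psi(y)=\log(1+e^y), \tag{2}$$
where $\gamma$ stacks the $\gamma_t$ and has entries $\gamma^{(j)}$. Note that $0\le\psi''\le1/4$.

The Hellinger distance $h$ and the Rényi divergence $D$ of order $1/2$ are given by
$$h^2(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2,\qquad D(P,Q)=-2\log\sum_x\sqrt{P(x)Q(x)} .$$
Total variation distance is at most $h$, and $h^2=2(1-e^{-D/2})\le D$. Moreover, $D$ is additive over independent edges. For edge probabilities $p_j$ and $q_j$ we therefore have
$$\sum_j(p_j-q_j)^2\le\sum_jh^2\big(\mathrm{Ber}(p_j),\mathrm{Ber}(q_j)\big)\le D(P,Q). \tag{3}$$

### 3.2 Identifiability Property

Two assumptions from [1] are used to identify the static parameters.

**Assumption 1 (Stationarity).** Each of $A_1,A_2,A_3$ has spectral radius less than one.

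**Assumption 2 (Pure nodes).** For each $l\le m$, some row of $C_1$ is a positive multiple of the $l$th coordinate vector.

Theorem 1 of [1] asserts the conclusions below whenever the observed network has the same law under $\Theta$ and $\Theta'$ at each time. It does not require $C_2$ to be invertible. That assertion is false, by Examples 1 and 2 in Appendix B. The argument in [1] starts from equality of the log-odds, and this premise suffices once the layer matrices are invertible.

**Theorem 1 (Identifiability, corrected).** *Let $\Theta,\Theta'$ satisfy Assumptions 1 and 2, with $\sigma,\sigma'>0$, with $C_2,C_2'$ invertible, and with $\|C_i\|_F=\|C_i'\|_F$ for $i=1,2$. Suppose that the processes $(\gamma_t)_{t\ge1}$ and $(\gamma'_t)_{t\ge1}$ have the same law. Then*
$$b=b',\qquad C_1=C_1'\Pi,\qquad C_2=C_2'R$$
*for a permutation matrix $\Pi$ and an orthogonal matrix $R$. The identity $z'_t=(R\otimes\Pi\otimes\Pi)z_t$, $t\ge1$, holds in law. It holds almost surely if $\gamma_t=\gamma_t'$ almost surely.*

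*Proof.* See Appendix A.1.

The two examples show that neither change of hypothesis can be omitted.

### 3.3 Convergence Property

From now on, as in [1], the parameters $A,C,b$ are known and the data follow $P_{z^*}$ for a fixed trajectory $z^*$.

**Assumption 3 (Non-degenerate factors).** All singular values of $C_1$ are of order $\sqrt n$, and all those of $C_2$ are of order $\sqrt K$.

We begin with the lower bound. Let $\mathrm{TDS}(L)$ be the set of trajectories with $\sum_{t=2}^T\|z_t-Az_{t-1}\|^2\le L$.

**Theorem 2 (Minimax lower bound).** *Under Assumption 3, for every $L\ge0$,*
$$\inf_{\hat\gamma}\ \sup_{z\in \mathrm{TDS}(L)}\ \frac1N\,\mathbb E_z\|\hat\gamma-\gamma\|^2\ \ge\ \frac3{16}\,\frac{m^2}{n^2T}.$$

*Proof.* See Appendix A.2.

The bound in Theorem 2 of [1] is the minimum of $m^2/(n^2T)$ and another term, so it follows at once.

For the upper bound we use the prior from the proof in [1]:
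$$z_1\sim\mathcal N(0,\omega^2I),\qquad z_t\mid z_1,\dots,z_{t-1}\sim\mathcal N(Az_{t-1},\sigma^2I). \tag{4}$$
Let $\hat z$ be a draw from the ordinary posterior. Probabilities and expectations refer jointly to the data and this draw.

Call $A$ *$\kappa$-stable* if $\|HAH^{-1}\|\le1$ for some $H$ with $\|H\|\|H^{-1}\|\le\kappa$. Every contraction, including the random walk case $A=I$, is $1$-stable. Assumption 1, which is in force in the convergence analysis of [1], also gives a finite $\kappa$. Indeed, the positive definite $H$ with $H^2=\sum_{k\ge0}(A^k)^\top A^k$ satisfies $A^\top H^2A=H^2-I$.

Define
$$\epsilon=d^{-1/6}\Big(\frac L\nu\Big)^{1/3}+\sqrt{\frac{\log\nu}{\nu}},\qquad \delta=\Big(\frac L\nu\Big)^{1/3}+\sqrt{\frac{\log\nu}{\nu}} .$$
The first term of $\epsilon$ equals $L^{1/3}m^{1/3}T^{-1/3}n^{-2/3}K^{-1/6}$, so $\epsilon$ is exactly the rate of [1]. Also $\epsilon\le\delta\le d^{1/6}\epsilon$.

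**Theorem 3 (Posterior convergence rate).**

*(i) Let $A$ be $\kappa$-stable and put $\lambda=\|C\|$. For every $z^*$ and all $\sigma,\omega>0$,*
$$\log\mathbb E\,e^{D(P_{\hat z},P_{z^*})}\le\frac{\|z_1^*\|^2}{2\omega^2}+\sum_{t=2}^T\frac{\|z_t^*-Az_{t-1}^*\|^2}{2\sigma^2}+dT\kappa\lambda\sigma+d\log\Big(1+\frac{\kappa^2\lambda^2\omega^2T}4\Big). \tag{5}$$

*(ii) Suppose further that Assumption 3 holds, that $K$ and $\kappa$ are constants, and that*
$$\|z_1^*\|\le c_1,\qquad \|z_t^*-Az_{t-1}^*\|\le c_0L/T\quad(2\le t\le T)$$
*for constants $c_0,c_1$. Take $\omega\asymp1/m$ and $\sigma^2\asymp\delta L/(m^2T)$. Then there is a constant $M$ such that*
$$\mathbb P\Big(\frac1N D(P_{\hat z},P_{z^*})>M\delta^2\Big)\le e^{-N\delta^2}, \tag{6}$$
*and the right side tends to zero as $N\to\infty$. If $m$ is bounded, (6) holds with $\epsilon$ in place of $\delta$.*

*(iii) For every $m$, every $A$ and every prior, the conclusion printed in [1], namely $N^{-1}h(P_{\hat z},P_{z^*})\le M\epsilon^2$, holds with probability one for $M=3$.*

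*Proof.* See Appendix A.3.

For bounded $m$, the choices in (ii) are those made in the proof in [1]: a fixed $\omega$, and $\sigma^2\asymp\epsilon L/(m\sqrt K\,T)$. The hypothesis $L=o(m^2KT)$ and the bounds on $\|z_t^*\|$ for $t\ge2$, which are imposed there, are not needed. By (3), the same rate holds for the average squared Hellinger distance over edges and for the mean squared error of the edge probabilities.

**Remark 1 (Growing dimension).** The restriction on $m$ in the last sentence of (ii) cannot be removed. Example 3 in Appendix B satisfies every hypothesis of Theorem 3 of [1] and has $\epsilon\to0$, yet no estimator achieves $D/N\to0$ over that family.

## 4 Conclusion

The posterior convergence rate of TSSDMN follows from one inequality for logistic models with Gaussian priors and one determinant bound for autoregressions. The argument gives an explicit finite-sample bound for the ordinary posterior, together with the correct power of the latent dimension.

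As in [1], the static parameters are known and $\sigma$ is chosen using $L$. Extending Lemma 1 to a hyperprior on $\sigma$ would remove the second requirement. It would also be useful to find conditions under which the law of the binary data determines the law of the log-odds, so that Theorem 1 applies to observable quantities.

## Appendix A: Proof of Theorems

### A.1 Proof of Theorem 1

Since $\mathbb E\gamma_t=b+CA^tu_0\to b$, we have $b=b'$.

Assumption 2 and the invertibility of $C_2$ make $C$ injective, and likewise $C'$. Thus $\gamma_1$ determines $z_1$, and
$$\operatorname{Cov}(\gamma_2\mid\gamma_1)=\sigma^2\,C_2C_2^\top\otimes C_1C_1^\top\otimes C_1C_1^\top .$$
This matrix is the same in both models. Its trace is $\sigma^2\|C_2\|_F^2\|C_1\|_F^4$, so $\sigma=\sigma'$. Taking the trace over two of the three factors then gives $C_iC_i^\top=C_i'C_i'^\top$ for $i=1,2$. Families of vectors with equal Gram matrices differ by an orthogonal map. Hence $C_1=C_1'\Pi$ and $C_2=C_2'R$ with $\Pi$ and $R$ orthogonal.

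At the pure nodes of $C_1'$, the equation $C_1=C_1'\Pi$ shows that each row of $\Pi$ is a positive multiple of a row of $C_1$. So $\Pi$ is nonnegative. Its $m$ orthonormal rows then have disjoint nonempty supports, which makes it a permutation matrix.

Finally, $C=C'(R\otimes\Pi\otimes\Pi)$. Applying a left inverse of $C'$ to $\gamma_t-b$ and to $\gamma_t'-b$ gives the claim about the cores. ∎

### A.2 Proof of Theorem 2

The trajectories $z_t=A^{t-1}z_1$ all lie in $\mathrm{TDS}(L)$. Since $C$ is injective, their stacked log-odds form an affine space of dimension $d$. Choose a point $a$ of this space and orthonormal directions $v_1,\dots,v_d$ in it. For $\theta\in\{0,1\}^d$ put $\gamma_\theta=a+\sum_i\theta_iv_i$. Given an estimator, put $\hat\theta_i=v_i^\top(\hat\gamma-a)$, so that $\|\hat\gamma-\gamma_\theta\|^2\ge\sum_i(\hat\theta_i-\theta_i)^2$.

Consider two vertices that differ only in coordinate $i$. Let $\gamma,\tilde\gamma$ be their log-odds and $P,Q$ their laws, with $\theta_i=0$ under $P$. By (2) and $\psi''\le1/4$,
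$$D(P,Q)=\sum_j\Big[\psi(\gamma^{(j)})+\psi(\tilde\gamma^{(j)})-2\psi\Big(\frac{\gamma^{(j)}+\tilde\gamma^{(j)}}2\Big)\Big]\le\frac{\|\gamma-\tilde\gamma\|^2}{16}=\frac1{16}.$$
The total variation distance is thus at most $1/4$. Since $y^2+(y-1)^2\ge1/2$,
$$\mathbb E_P\hat\theta_i^2+\mathbb E_Q(\hat\theta_i-1)^2\ge\frac12\sum_x\min\{P(x),Q(x)\}\ge\frac38 .$$
Averaging over the cube and summing over $i$ gives an average risk of at least $3d/16$. Divide by $N$. ∎

### A.3 Proof of Theorem 3

The first lemma holds for any logistic model with a Gaussian prior.

**Lemma 1.** *Let $p_w$ be the law (2) with $\gamma=a+Ww$, where the vector $a$ and the matrix $W$ are arbitrary. Give $w$ the standard Gaussian prior $\phi$. Draw $x$ from $p_{w^*}$, and then draw $w$ from the posterior given $x$. With $G=W^\top W/4$,*
$$\mathbb E\,e^{D(p_w,p_{w^*})}\le e^{\|w^*\|^2/2}\det(I+G).$$

*Proof.* Write $v=(w+w^*)/2$. By (2), the ratio $\sqrt{p_w(x)p_{w^*}(x)}/p_v(x)$ does not depend on $x$. Multiplying by $p_v(x)$ and summing shows that it equals $e^{-D(p_w,p_{w^*})/2}$. With $f(x)=\int p_w(x)\,\phi(dw)$, this gives
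$$\mathbb E\,e^{D}=\sum_x p_{w^*}(x)\int e^{D}\,\frac{p_w(x)}{f(x)}\,\phi(dw)=\sum_x\frac{\int p_v(x)^2\,\phi(dw)}{f(x)}. \tag{7}$$

Fix $x$ and let $\ell(w)=\log p_w(x)\le0$. Let $u$ maximize $\ell(w)-\|w\|^2/2$, and let $F$ be the maximum. Then $\nabla\ell(u)=u$. Since $-G\preceq\nabla^2\ell\preceq0$, Taylor's theorem gives
$$-\tfrac12y^\top Gy\ \le\ \ell(u+y)-\ell(u)-u^\top y\ \le\ 0\qquad\text{for all }y. \tag{8}$$

The left inequality says that $\ell(u+y)-\|u+y\|^2/2\ge F-y^\top(I+G)y/2$. Exponentiating and integrating over $y$ bounds the denominator in (7):
$$f(x)\ge e^F\det(I+G)^{-1/2}. \tag{9}$$

The right inequality, at $y=v-u$, says that $2\ell(v)\le2F-\|u\|^2+u^\top w^*+u^\top w$. Since $\int e^{u^\top w}\phi(dw)=e^{\|u\|^2/2}$, this bounds the numerator:
$$\int p_v(x)^2\,\phi(dw)\le e^{2F+u^\top w^*-\|u\|^2/2}\le e^{2F+\|w^*\|^2/2}. \tag{10}$$

By (9) and (10), the term indexed by $x$ in (7) is at most $e^{\|w^*\|^2/2}\det(I+G)\,f(x)$. The numbers $f(x)$ sum to one. ∎

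The second lemma handles the dynamics. Let $J$ be the $dT\times dT$ block lower triangular matrix whose $(t,r)$ block is $A^{t-r}$ for $t\ge r$.

**Lemma 2.** *If $A$ is $\kappa$-stable, then $\det(I+s^2JJ^\top)\le(1+\kappa s)^{2dT}$ for all $s\ge0$.*

*Proof.* First let $\|A\|\le1$. The matrix $V=J^{-1}$ equals $I-S$, where $S$ has blocks $A$ just below the diagonal and zeros elsewhere. Thus $\det V=1$. Since $\|S\|\le1$, we also have $V+V^\top\succeq0$. Therefore
$$\det(I+s^2JJ^\top)=\det(VV^\top+s^2I)\le\det\big((V+sI)(V+sI)^\top\big)=(1+s)^{2dT},$$
because $V+sI$ is triangular with diagonal entries $1+s$.

In general, $J=(I_T\otimes H)^{-1}\tilde J\,(I_T\otimes H)$, where $\tilde J$ is built from the contraction $HAH^{-1}$. Each singular value of $J$ is thus at most $\kappa$ times the corresponding singular value of $\tilde J$. Apply the first case to $\tilde J$ with $\kappa s$ in place of $s$. ∎

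*Proof of (i).* Let $\Delta=\operatorname{diag}(\omega I_d,\sigma I_d,\dots,\sigma I_d)$. The prior (4) is the law of $z=J\Delta w$ for a standard Gaussian $w$. Apply Lemma 1 with $W=(I_T\otimes C)J\Delta$ and
$$w^*=\Big(\frac{z_1^*}{\omega},\ \frac{z_2^*-Az_1^*}{\sigma},\ \dots,\ \frac{z_T^*-Az_{T-1}^*}{\sigma}\Big).$$
The quantity $\|w^*\|^2/2$ gives the first two terms of (5).

Let $J_1$ be the first block column of $J$. Then $J\Delta^2J^\top\preceq\sigma^2JJ^\top+\omega^2J_1J_1^\top$. Also $\|J_1\|^2\le\kappa^2T$, because $\|A^k\|\le\kappa$ for all $k$. With $B=I+(\lambda\sigma/2)^2JJ^\top\succeq I$, we obtain
$$\begin{aligned}
\det(I+G)&\le\det\Big(I+\frac{\lambda^2}4J\Delta^2J^\top\Big)\le\det\Big(B+\frac{\lambda^2\omega^2}4J_1J_1^\top\Big)\\
&=\det B\,\det\Big(I_d+\frac{\lambda^2\omega^2}4J_1^\top B^{-1}J_1\Big)\le\det B\,\Big(1+\frac{\kappa^2\lambda^2\omega^2T}4\Big)^d .
\end{aligned}$$
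Lemma 2 gives $\log\det B\le dT\kappa\lambda\sigma$, which proves (5).

*Proof of (ii).* Here $\lambda\lesssim n$ and $d\asymp m^2$. Up to constants, the four terms of (5) are at most
$$m^2,\qquad m^2L/\delta,\qquad n\sqrt{T\delta\,m^2L},\qquad m^2\log\nu .$$
If $L=0$, then $\sigma=0$, and the proof of (i) applies with the last $T-1$ blocks of $w^*$ set to zero.

The definition of $\delta$ gives $m^2L\le n^2T\delta^3$ and $m^2\log2\le m^2\log\nu\le n^2T\delta^2$. Hence $\log\mathbb E\,e^D\le cN\delta^2$ for a constant $c$. Markov's inequality gives (6) with $M=c+1$.

Next, $N\delta^2\ge m^2\log\nu\to\infty$, because $\nu\ge2$ and $m^2\nu=N/K\to\infty$. The claim for bounded $m$ follows from $\epsilon\le\delta\le d^{1/6}\epsilon$.

*Proof of (iii).* We always have $h\le\sqrt2<3\log2\le3d\log\nu\le3N\epsilon^2$. ∎

## Appendix B: Counterexamples

In all three examples $b=0$ and $u_0=0$. Examples 1 and 2 satisfy Assumptions 1 and 2 and both norm equalities of Theorem 1.

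**Example 1 (The law of the data does not identify $C_1$).** Take $n=m=2$, $K=1$, $C_2=1$, $A_i=0$ and $\sigma=\omega=1$ in both models. Let
$$C_1=\operatorname{diag}(5,5),\qquad C_1'=\operatorname{diag}(1,7).$$
Both matrices have squared Frobenius norm $50$. In each model all the log-odds are independent centered Gaussians, so all the edges are independent fair coins. The entire observed processes therefore have the same law. However, $C_1$ is not a column permutation of $C_1'$.

**Example 2 (One-time marginals and singular layer matrices).** Take any $n$, with $m=1$, $K=3$, and $C_1=C_1'$ the all-ones vector. Fix $c\in\{0,1\}$.

In $\Theta$, let $\sigma=\omega=1$, $C_2=\operatorname{diag}(1,1,c)$ and $A_1=A_2=1/2$. Let $A_3$ have the entry $4$ in position $(1,3)$ and zeros elsewhere. Then, for all $t\ge1$,
$$z_t=(\varepsilon_{t,1}+z_{t-1,3},\ \varepsilon_{t,2},\ \varepsilon_{t,3})\sim\mathcal N\big(0,\operatorname{diag}(2,1,1)\big).$$
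In $\Theta'$, let $A_i'=0$, $\sigma'^2=(3+c^2)/(2+c^2)$ and $C_2'=\operatorname{diag}(\sqrt2,1,c)/\sigma'$.

Both $C_2z_t$ and $C_2'z_t'$ have law $\mathcal N(0,\operatorname{diag}(2,1,c^2))$. But $C_2C_2^\top\ne C_2'C_2'^\top$, so there is no orthogonal $R$ with $C_2=C_2'R$.

For $c=1$, this contradicts Theorem 1 of [1] for every $n$, even under Assumption 3. For $c=0$, both sequences are also independent over time, so the log-odds processes have the same law. Invertibility therefore cannot be dropped from our Theorem 1.

**Example 3 (The power of $m$).** Take $m=T=L=n$, $K=1$, $C_1=\sqrt n\,I$, $C_2=1$ and $A_i=0$. Let every entry of $z^*$ be $\pm1/n$. Then $\|z_t^*\|=1=L/T$ and $L=o(m^2KT)$, so the hypotheses of Theorem 3 of [1] hold. Each edge has its own log-odds $\pm1$ and is observed once.

Choose the $N$ signs independently and uniformly. Given the data they remain independent, and each takes either value with probability at least $1/(1+e)>1/4$. Any estimator, randomized or not, therefore gets more than $N/4$ signs wrong with probability tending to one. Each wrong sign causes an error of at least $e/(1+e)-1/2>1/5$ in an edge probability. By (3),
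$$\mathbb P\big(D/N\ge1/100\big)\to1 .$$
By averaging, the same holds along some fixed sequence of trajectories.

On the other hand, if $m^{4/3}$ in the squared rate is replaced by $m^\alpha$ with $\alpha<4/3$, that rate becomes of order $n^{\alpha-4/3}+(\log n)/n$, which tends to zero. The rate $\epsilon^2$ is the case $\alpha=2/3$. Thus the power of $m$ in (6) cannot be lowered.
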